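# Long-branch attraction for maximum likelihood on many-leaf trees: a Felsenstein zone for the CFN model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-branch attraction is the tendency of a phylogenetic method to group long branches regardless of their true relationships. We prove that it can overturn a strongly supported split under ordinary maximum likelihood with a correctly specified model. For the 2-state symmetric (CFN) model, we construct $n$-taxon trees containing a quartet with two long branches. Applied to these four taxa alone, maximum likelihood resolves the quartet correctly from a number of sites polylogarithmic in $n$. Applied to all $n$ taxa and more than $n$ sites, it joins the two long branches with probability tending to one. More generally, additional taxa can multiply the sequence length that guarantees a given quartet by a factor of $n$, up to logarithms, and this factor is the worst possible. The proof reduces the likelihood to a least-squares problem in pairwise correlations, and then analyzes that problem with two exchange arguments.

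## 1. Introduction and preliminaries

Felsenstein [5] showed that parsimony can join the two long branches of a four-taxon tree with probability tending to one, although they are not sisters. Two standard remedies are to use maximum likelihood with an adequate model, and to sample more taxa so as to subdivide the long branches [1]. This paper shows that using the two together can create the error.

Maximum likelihood is consistent on any fixed tree [3], and it has strong sequence-length guarantees on large trees with bounded, discretized branch lengths [18]. The known inconsistency theorems for the topology change the statistical problem. Either the data come from a mixture of trees [19, 21], or new parameters are fitted for every site or locus [12, 17].

For ordinary maximum likelihood under the correct model, long-branch attraction has been studied mainly on small trees and by simulation. Parks and Goldman [15] observed that very long branches are joined too often on four taxa. Susko and Roger [22] attribute such biases to the greater flexibility of trees in which long branches are adjacent. Simulations also show long-branch effects on larger trees [10], and indicate that subdividing long branches does not always help [16].

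With this phenomenon as motivation, Hill, Roch and Rodriguez [6] solved the likelihood problem for three leaves under the CFN model, extending work of Hobolth and Wiuf [8]. They suggested that the semi-algebraic constraints of the model might also explain the behavior of likelihood on larger trees.

We follow that suggestion when the number of taxa is large. Our main result gives trees on which every maximum likelihood estimate joins two long branches, although a tiny part of the same alignment shows that they are not sisters. To our knowledge it is the first theorem of this kind for a single tree and a correctly specified, unpartitioned model.

The rest of this section introduces the model and the tools. Section 2 states the main result, Section 3 discusses it, and Section 4 proves it. Two supporting lemmas are proved in Appendix A.

### 1.1. Data and model of evolution

A *tree* $T$ on $[n]$ is an unrooted binary tree with leaves $1,\dots,n$, together with parameters $\theta_e=\exp(-2d_e)\in[0,1]$, where $d_e$ is the length of edge $e$. Multifurcations are represented by edges with $\theta_e=1$. We write $\theta(x,y)$ for the product of the parameters on the path from $x$ to $y$. A tree *displays* $12|34$ if some edge separates $\{1,2\}$ from $\{3,4\}$.

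In the CFN model one vertex receives a uniform state in $\{-1,1\}$, and the state changes across each edge $e$ independently with probability $(1-\theta_e)/2$. Let $P_T$ be the law of the leaf states $\sigma=(\sigma_1,\dots,\sigma_n)$, and put $\sigma_S=\prod_{i\in S}\sigma_i$. If $|S|$ is odd then $\mathbb E\sigma_S=0$. If $|S|$ is even, its elements can be paired by edge-disjoint paths, and
$$\mathbb E\,\sigma_S=\prod_{\text{pairs }\{i,j\}}\theta(i,j);\tag{1.1}$$
see [20, Chapter 8]. The data are $N$ independent sites $\sigma^{(1)},\dots,\sigma^{(N)}$ drawn from $P_{T^*}$ for a generating tree $T^*$.

### 1.2. The maximum likelihood problem

A *maximum likelihood tree* is a maximizer, over all topologies and parameters, of
$$\ell(T)=\sum_{\iota=1}^N\log P_T(\sigma^{(\iota)}).$$
We use the Hellinger distance $H$, with $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Total variation distance satisfies $H^2/2\le d_{TV}\le H$.

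Let $\mathcal G$ be the set of trees whose parameters are all positive multiples of $N^{-10}$. The next lemma is a standard union bound; compare [23] and [18, Section 2.3].

**Lemma 1.1.** Let $4\le n\le N$.

(a) We have $|\mathcal G|\le N^{22n}$. Every tree $T$ has a *rounding* $T'\in\mathcal G$ with the same topology, with parameters within $N^{-10}$ of those of $T$, and with $\ell(T')\ge\ell(T)-1$.

(b) For any $T^*$, with probability at least $1-N^{-n}$, every $T$ with $\ell(T)\ge\ell(T^*)-n$ satisfies $NH^2(P_T,P_{T^*})\le 60\,n\log N$.

### 1.3. Analytic tools

We use four classical results.

*Bonami's inequality* [14, Theorem 9.21]. A polynomial $g$ of degree at most $d$ in independent uniform signs satisfies $\|g\|_m\le(m-1)^{d/2}\|g\|_2$ for $m\ge2$.

*Bernstein's inequality* [2, Theorem 2.10]. Let $\xi_1,\dots,\xi_N$ be i.i.d. and centered, with $\mathbb E\xi_1^2\le v$ and $\mathbb E|\xi_1|^m\le m!\,vK^{m-2}/2$ for integers $m\ge3$. Then $\mathbb P(\sum\xi_\iota\ge\sqrt{2Nvy}+Ky)\le e^{-y}$.

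*Moderate deviations* [4]. Let $S$ be a sum of $N$ independent centered variables bounded by $2$, with $\operatorname{Var}S\ge N/2$. For large $N$ and $1\le y\le N^{1/7}$, we have $\mathbb P(S\ge y\sqrt{\operatorname{Var}S})\ge c\,e^{-y^2/2}/y$, where $c>0$ is absolute.

*The minimum modulus theorem* [11, Chapter I, Theorem 11]. Let $\Lambda$ be entire with $\Lambda(0)=1$, and let $0<\eta<1$. For $|t|\le1$ outside a union of discs whose radii sum to at most $4\eta$,
$$\log|\Lambda(t)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\max_{|w|\le 2e}\log|\Lambda(w)|.$$

## 2. Main result: a Felsenstein zone for maximum likelihood

### 2.1. Key definitions and notation

Fix any $\rho\in(0,1)$, and put
$$L=\log N,\quad D=(\log L)^{1/4},\quad k=\lceil n/L^7\rceil,\quad f=L^{-65},\quad \kappa=L^{33}\sqrt{n/N}.$$
Partition $\{5,\dots,n\}$ into a set $U$ of size $k$ and a set $V$.

**Definition 2.1 (The generating tree).** The tree $T^*$ is built as follows.

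- It contains a path $1,o_3,o_4,2$ whose edges have parameters $\sqrt\rho\,e^{f}$, $e^{-2f}$ and $\sqrt\rho\,e^{f}$.
- Edges $o_3c_3$ and $o_4c_4$ have parameter $\tau=\big(1+DL^{-41}\sqrt{N/n}\big)^{-1/2}$.
- The taxa in $\{3\}\cup U$ are adjacent to $c_3$, and those in $\{4\}\cup V$ are adjacent to $c_4$.
- The pendant edge of taxon $i\geq3$ has parameter $w_i/(\tau\sqrt N)$, where $w_3=w_4=\sqrt n\,L^{33}$, $w_u=L^8$ for $u\in U$, and $w_v=L^{17}$ for $v\in V$.

The restriction of $T^*$ to $\{1,2,3,4\}$ is a Felsenstein quartet with topology $13|24$. Branches $1$ and $2$ have bounded length, branches $3$ and $4$ have length $\frac12\log(1/\kappa)$, and the internal edge has length $f$. The other taxa subdivide the two long branches.

For any generating tree, let $h$ be the Hellinger distance from the law of $(\sigma_1,\dots,\sigma_4)$ to the set of laws of four-leaf trees with a different topology. Thus $Nh^2$ measures the evidence that these four sequences contain for their own quartet.

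### 2.2. Assumptions

**A.1** The number of taxa $n=n(N)$ satisfies $L^{100}\le n\le N/L^{600}$.

**A.2** The $N$ sites are generated independently on the tree of Definition 2.1.

Under A.1, all parameters in Definition 2.1 lie in $(0,1)$ for large $N$. Limits are taken as $N\to\infty$. The positive constants $c,C$ depend only on $\rho$ and may change from line to line.

### 2.3. Statement of main result

**Theorem 2.2.** Assume A.1 and A.2. Then $Nh^2\ge cn/L^{64}$, and each of the following holds with probability tending to one.

(i) Every tree $T$ on $[n]$ with $\ell(T)\ge\max\ell-n/L^{64}$ displays the false quartet $12|34$. In particular, every maximum likelihood tree joins the two long branches.

(ii) Every such tree has an edge with taxa $1,2,3$ on one side. On the other side are taxon $4$, all but $o(|V|)$ taxa of $V$, and all but $o(|U|)$ taxa of $U$.

(iii) Let $N_0=N_0(N)$ be an integer with $NL^{66}/n\le N_0\le N$. Every maximum likelihood tree computed from taxa $1,2,3,4$ and the first $N_0$ sites has the true topology $13|24$.

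The largest admissible $n$ gives the following.

**Corollary 2.3.** Let $n=\lfloor N/L^{600}\rfloor$, so that the long branches of the quartet have length $O(\log\log N)$. With probability tending to one, maximum likelihood recovers the quartet from its four taxa and $\lceil(\log N)^{667}\rceil$ sites, but joins its long branches when given all $n$ taxa and all $N$ sites.

The dependence on $n$ is optimal up to logarithmic factors.

**Proposition 2.4.** Let $4\le n\le N$ and let the generating tree be arbitrary. If $Nh^2>60\,n\log N$, then with probability at least $1-N^{-n}$ every maximum likelihood tree displays the true topology on $\{1,2,3,4\}$.

*Proof.* Taking marginals does not increase Hellinger distance, so this follows from Lemma 1.1(b). □

## 3. Discussion of novel contribution

On four taxa, evidence $Nh^2$ of order $\log N$ is enough for maximum likelihood to resolve a quartet. One might hope that correctly modeled additional sequences could do little harm. Theorem 2.2 and Proposition 2.4 show instead that, among $n$ taxa, the worst-case requirement is $Nh^2\approx n$, up to powers of $\log N$. The failure is not a near tie, since the false quartet wins by at least $n/L^{64}$ units of log-likelihood.

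The mechanism starts with the three-leaf solution. By [6, Theorem 2.4], generic sample correlations are fitted exactly when each is positive and exceeds the product of the other two. Small positive correlations of comparable size always satisfy these inequalities. Now regard the rest of a large tree as a third leaf. Two long branches can then form a cherry that absorbs their chance correlation, while both keep their correlations with the rest of the tree. This has two consequences.

1. A taxon of $U$ gains about $\log k$ in log-likelihood from its best chance partner in $U$, and about $\log n$ from its best chance partner in $V$. The difference exceeds the evidence, of order $D^2$, for its true position. Almost all of $U$ therefore moves into the clade of taxon $4$.
2. The moved taxa still carry their true correlations with taxon $3$. These are individually weak but all positive, so together they make the clade of $4$ appear related to $3$. This outweighs the direct evidence for $13|24$.

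The taxa of $U$ are not impossible to place. If $B_{ij}$ is the sample mean of $\sigma_i\sigma_j$, then $\sqrt N(B_{u3}-B_{u4})$ has mean at least $D\to\infty$ and variance at most $4$. Comparing two correlations thus puts almost all of $U$ on the correct side, while maximum likelihood puts almost all of it on the wrong side.

The accumulation of many small errors resembles the Neyman–Scott phenomenon [13], which has been discussed for ancestral state reconstruction in [7]. Here the damage comes from maximizing over topologies, and the number of numerical parameters is $o(N)$.

One intermediate result may be of independent use. The exact equivalence between likelihood and pairwise estimation fails beyond three leaves [8]. Lemma 4.6 gives an approximate equivalence for trees with many long branches, uniformly over all topologies.

The multifurcations in $T^*$ are only a convenience. Resolving them with positive edge lengths at most $N^{-3}$ changes the law of the data by $o(1)$ in total variation.

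The result has limitations. It concerns the CFN model, and its exponents are far too large to give predictions at practical sample sizes. The quartet also changes, slowly, with $N$. We do not settle whether a completely fixed quartet can be overturned by polynomially many added taxa. By Proposition 2.4, this would need at least of order $N/\log N$ of them.

## 4. Proof of the main result

Section 4.1 encodes a tree by a vector of correlations, called its profile. Section 4.2 controls the sampling noise. Section 4.3 replaces the likelihood by a least-squares criterion, and Section 4.4 analyzes that criterion. Throughout, A.1 and A.2 hold and $N$ is large.

### 4.1. Profiles

Let $W=\{3,\dots,n\}$. Let $P_0$ be the law under which $(\sigma_1,\sigma_2)$ has its true distribution and the $\sigma_i$, $i\in W$, are independent uniform signs, independent of $(\sigma_1,\sigma_2)$. Norms $\|\cdot\|_m$ of functions are taken under $P_0$, while $\|\cdot\|$ is the Euclidean norm. We write $\mathbb E_0$ and $\mathbb E_*$ for expectation under $P_0$ and $P_{T^*}$.

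Put $e_\pm=(\sigma_1\pm\sigma_2)/\sqrt{2\pm2\rho}$. The coordinates of
$$\Phi(\sigma)=\big((\sigma_ie_+)_{i\in W},\ (\sigma_ie_-)_{i\in W},\ (\sigma_i\sigma_j)_{i<j\in W}\big)$$
are orthonormal under $P_0$. We write vectors in this space as $X=(a,b,x)$ and set $X_t=(ta,tb,t^2x)$. A subscript that is a set denotes restriction to those coordinates.

Let $T$ have positive parameters and $\rho_T:=\theta(1,2)<1$. Call the path from $1$ to $2$ the *spine*. For a point $o$ on it, with $q=\theta(o,1)$ and $q'=\theta(o,2)$, Bayes' rule gives
$$\mathbb E_T[\sigma_o\mid\sigma_1,\sigma_2]=\nu_o^+e_++\nu_o^-e_-,$$
where
$$\nu_o^+=\sqrt{\tfrac{1+\rho}2}\;\frac{q+q'}{1+qq'},\qquad \nu_o^-=\sqrt{\tfrac{1-\rho}2}\;\frac{q-q'}{1-qq'}.$$
We have $\sqrt{\rho_T/2}\le\nu_o^+\le1$. As $o$ moves along the spine, the slope $\nu_o^-/\nu_o^+$ ranges over $[-\varphi_0,\varphi_0]$, where $\varphi_0=\sqrt{(1-\rho)/(1+\rho)}$.

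**Definition 4.1 (Profile).** For $i\in W$, let $o_i$ be the spine vertex nearest to $i$, and let $p_i=\theta(o_i,i)$. Let $p_{ij}$ be the product of the parameters of the edges shared by the paths from $i$ and $j$ to the spine, with $p_{ij}=1$ if there are none. The *profile* of $T$ is
$$a_i=\sqrt N\,p_i\nu^+_{o_i},\qquad b_i=\sqrt N\,p_i\nu^-_{o_i},\qquad x_{ij}=\sqrt N\,p_ip_j\,(p_{ij}^{-2}-1).$$

For $T^*$, let $\nu=\nu^+_{o_3}=\nu^+_{o_4}$, and define
$$\alpha=\nu L^8,\qquad A=\alpha\sqrt n\,L^{25},\qquad \gamma=\frac D{\alpha A},\qquad s=\frac{k\alpha}A.$$
By A.1,
$$A=\nu\kappa\sqrt N,\qquad \kappa\le L^{-267},\qquad L^{18}\le\frac{\sqrt n}{L^{32}}\le s\le\frac{2\sqrt n}{L^{32}}\le\frac{\sqrt k}{L^{28}}.\tag{4.1}$$
The true profile $X^*$ has $a_i^*=\nu w_i$ and $|b_i^*|\le Cfa_i^*$. Also $x^*_{ij}=\gamma a_i^*a_j^*$ within $\{3\}\cup U$ and within $\{4\}\cup V$, and $x^*_{ij}=0$ between these sets. Table 1 lists the resulting sizes.

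| Quantity | Value or bound |
|---|---|
| $a_u^*$ for $u\in U$; $a_v^*$ for $v\in V$ | $\alpha$; $\alpha L^9$ |
| $a_3^*=a_4^*$ | $A$ |
| $x^*_{u3}$; $x^*_{v4}$ | $D$; $DL^9$ |
| norm of $x^*$ on pairs within $U$ | $\le Ds$ |
| norm of $x^*$ on pairs within $V$ | $\le\sqrt n$ |
| norm of $b^*$; norm of $X^*$ | $\le Cs$; $\le2A$ |

Table 1. The profile of the generating tree.

**Definition 4.2 (Admissible vectors).** Suppose all $a_i>0$. Put $\varphi_i=b_i/a_i$, $\gamma_{ij}=x_{ij}/(a_ia_j)$ and $\gamma_{ii}=\infty$. The vector $X$ is *admissible* if:

- (P1) $\gamma_{ij}\ge0$ and $\gamma_{ij}\ge\min(\gamma_{il},\gamma_{lj})$ for all $i,j,l$;
- (P2) $|\varphi_i|\le\varphi_0$, and $\varphi_i=\varphi_j$ whenever $\gamma_{ij}>0$;
- (P3) $a_i^2\gamma_{ij}\le\sqrt N$ for $i\ne j$.

Condition (P1) says that $\gamma_{ij}\ge y$ is an equivalence relation for every $y>0$. It is a form of the classical Farris transform from tree metrics to ultrametrics; see [20, Chapter 7]. Condition (P3) plays the role of the triangle inequalities in [6].

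**Lemma 4.3.** (a) Every profile is admissible.

(b) Let $X$ be admissible with $\|X\|\le3A$, and let $\rho/2\le\rho'<1$. Then $X_{1-\kappa}$ is the profile of a tree with $\rho_T=\rho'$.

(c) If $X$ is admissible and $O\subseteq W$, then the numbers $x_{ij}/\sqrt N$, for distinct $i,j\in O$, are the leaf correlations of a tree on $O$.

*Proof.* For a profile, $\gamma_{ij}=(p_{ij}^{-2}-1)/(\sqrt N(\nu^+_{o_i})^2)$. This vanishes if $o_i\neq o_j$, and otherwise increases with the length of the shared path. Hence (P1) and (P2) hold. Since $p_i\le p_{ij}$, so does (P3).

Conversely, (P1) gives a rooted hierarchy on $W$ whose internal vertices carry increasing levels. The root has level $0$, and $\gamma_{ij}$ is the level of the last common ancestor of $i$ and $j$.

For (b), attach each subtree of the root to a spine point $o$ whose slope is the common value of $\varphi_i$ in that subtree. Give an internal vertex of level $g$ the path product $(1+\sqrt N(\nu_o^+)^2g)^{-1/2}$ from $o$. Give leaf $i$ the path product $p_i=(1-\kappa)a_i/(\nu_o^+\sqrt N)$. These products are nonincreasing away from the spine, because (P3) gives
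$$p_i^2\big(1+\sqrt N(\nu_o^+)^2\gamma_{ij}\big)\le C\kappa^2+(1-\kappa)^2\le1.$$
They therefore define a tree, and its profile is $X_{1-\kappa}$.

For (c), use the hierarchy on $O$. Give an edge from level $g$ to level $g'$ the parameter $\sqrt{g/g'}$. Give an edge from level $g$ to leaf $i$ the parameter $a_i\sqrt g/N^{1/4}$, which is at most $1$ by (P3). The path product from $i$ to $j$ is then $a_ia_j\gamma_{ij}/\sqrt N$. □

For $S\subseteq W$ put $c_S=\mathbb E_T[\sigma_S\mid\sigma_1,\sigma_2]$. For complex $t$ define
$$F_{T,t}(\sigma)=\sum_{S\subseteq W}t^{|S|}c_S\,\sigma_S.$$
For $0<t\le1$, let $T_t$ be obtained from $T$ by multiplying the pendant parameters of all taxa in $W$ by $t$. Then $T_t$ has profile $X_t$, and $F_{T,t}=2^{|W|}P_{T_t}\big((\sigma_i)_{i\in W}\mid\sigma_1,\sigma_2\big)$.

**Lemma 4.4 (Expansion).** Let $T$ have profile $X$, with $\rho/2\le\rho_T<1$, and put $\varepsilon=\|X\|/\sqrt N$. For $|t|\le7$ write
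$$F_{T,t}=1+G+\Psi,\qquad G=\langle X_t,\Phi\rangle/\sqrt N,$$
where the pairing is bilinear. Then $\mathbb E_0\Psi=0$. Moreover $\|G\|_m\le Cm\varepsilon$ for $m\ge2$, and $\|\Psi\|_m\le Cm^2\varepsilon^2$ for $2\le m\le c/\varepsilon$.

*Proof.* Fix $\sigma_1,\sigma_2$ and regard everything as a polynomial in the other signs. Then $\Psi$ has no constant term. The bound on $G$ is Bonami's inequality in degree two. For the bound on $\Psi$ we may assume $\varepsilon\le1$.

Put $r_{ij}=p_ip_j+x_{ij}/\sqrt N$. This equals $\theta(i,j)$ if $o_i=o_j$, and $p_ip_j$ otherwise. Both $\sum p_i^2$ and $\sum_{i<j} r_{ij}^2$ are at most $C\varepsilon^2$.

Given the states on the spine, the subtrees hanging from it are independent. Apply (1.1) in each subtree, adding its attachment point to $S$ if the subtree contains an odd number of elements of $S$. A taxon $i$ paired with an attachment point contributes $p_i$. Such taxa lie in distinct subtrees, so any two of them together contribute $r_{ij}$.

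Thus $|c_S|$ is at most a product of $r_{ij}$ over a matching of $S$, times one factor $p_i$ if $|S|$ is odd. Summing the squares of these products, the degree-$d$ part of $F_{T,1}$ has $L^2$ norm at most $(C\varepsilon)^{\lceil d/2\rceil}$.

In low degrees, $c_{\{i\}}=(a_ie_++b_ie_-)/\sqrt N$ and $|c_{\{i,j\}}-x_{ij}/\sqrt N|\le p_ip_j$. So $\Psi$ has no linear part, and its quadratic part has $L^2$ norm at most $C\varepsilon^2$. Bonami's inequality now gives
$$\|\Psi\|_m\le Cm\varepsilon^2+\sum_{d\ge3}(Cm\varepsilon)^{\lceil d/2\rceil}\le Cm^2\varepsilon^2.\qquad\square$$

### 4.2. Bounds on the sampling noise

Put
$$Y=N^{-1/2}\sum_\iota\Phi(\sigma^{(\iota)}),\qquad Z=Y-\mathbb EY=\big(Z^a,Z^b,(Z_{ij})\big).$$
We also view $(Z_{ij})$ as a symmetric matrix with zero diagonal. The density of $P_{T^*}$ with respect to $P_0$ is $F^*=F_{T^*,1}$. Lemma 4.4 and Bessel's inequality give
$$\|F^*-1\|_4\le C\kappa,\qquad\|\mathbb EY-X^*\|\le C\kappa^2\sqrt N\le C\kappa A.\tag{4.2}$$

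For $R\subseteq O\subseteq W$, let $M(R,O)$ be the set of pairs that are contained in $O$ and meet $R$. Put $\zeta=\sqrt{2\log n-4\log L}$.

**Lemma 4.5 (Noise).** With probability tending to one, the following hold, simultaneously for all admissible $X$.

(a) The matrix $(Z_{ij})$ has operator norm at most $C\sqrt n$. Each vector $z$ among $Z^a$, $Z^b$, $(Z_{3j})_j$, $(Z_{4j})_j$ satisfies
$$\|z\|\le C\sqrt n,\quad\|z_U\|\le C\sqrt k,\quad\max_j|z_j|\le C\sqrt L,\quad\Big|\sum_{v\in V}z_v\Big|\le C\sqrt{nL}.$$

(b) We have $|\langle Z,y\rangle|\le C\sqrt{nL}\,\|y\|+1$ for $y=x-x^*$. The same holds for $y=x_M$, whenever $M$ is obtained from some $M(R,O)$ by deleting a possibly empty matching.

(c) If $R\subseteq O\subseteq U\cup V$, $|O\cap V|\le k/L$ and $M=M(R,O)$, then
$$\langle Z,x_M\rangle\le\sqrt{2|O|(\log k+4\log L)+Ck}\;\|x_M\|+1.$$

(d) There are a set $U'\subseteq U$ with $|U\setminus U'|\le k/L$ and an injection $\pi:U'\to V$ such that $Z_{u\pi(u)}\ge\zeta$ for all $u\in U'$.

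The proof is in Appendix A. Define the least-squares criterion
$$Q(X)=\langle X^*+Z,X\rangle-\tfrac12\|X\|^2.$$
Note that $Q(X)-Q(X^*)=\langle Z,X-X^*\rangle-\frac12\|X-X^*\|^2$. Parts (a) and (b) therefore imply, for admissible $X$,
$$Q(X)\ge Q(X^*)-n\quad\Longrightarrow\quad\|X-X^*\|^2\le CnL\ \text{ and }\ \|X\|\le 3A.\tag{4.3}$$
They also imply, for admissible $X$ of norm $O(A)$,
$$|Q(X_t)-Q(X)|\le C\kappa A^2\qquad(1-\kappa\le t\le1).\tag{4.4}$$

### 4.3. From likelihood to least squares

**Lemma 4.6 (Reduction).** With probability tending to one, every $\hat T\in\mathcal G$ with $\ell(\hat T)\ge\max\ell-2s^2$ has a profile $\hat X$ satisfying
$$Q(\hat X)\ge Q(X)-3s^2\quad\text{for all admissible }X.\tag{4.5}$$

*Proof.* We work on the events of Lemmas 1.1(b) and 4.5, and on the event of Claim 2 below.

**Claim 1.** We have $|\rho_{\hat T}-\rho|\le2\kappa$ and $\|\hat X\|\le KA$, where $K\ge4$ depends only on $\rho$.

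*Proof of Claim 1.* Lemma 1.1(b) gives $d_{TV}(P_{\hat T},P_{T^*})\le\kappa$. This proves the first assertion, and with (4.2) it gives $d_{TV}(P_{\hat T},P_0)\le C\kappa$.

Replace each $\sigma_i$, $i\in W$, independently by a fresh uniform sign with probability $1-t$. This operation maps $P_{\hat T}$ to $P_{\hat T_t}$ and fixes $P_0$. It cannot increase total variation distance. Since $|\rho_{\hat T}-\rho|\le2\kappa$, it follows that $\|F_{\hat T,t}-1\|_1\le C\kappa$ for all $t\in(0,1]$.

Apply Lemma 4.4 to the tree $\hat T_t$, with $\varepsilon(t)=\|\hat X_t\|/\sqrt N$. Hölder's inequality gives $\|G\|_1\ge\|G\|_2^3/\|G\|_4^2\ge c\,\varepsilon(t)$. Hence
$$c\,\varepsilon(t)-C\varepsilon(t)^2\le C\kappa$$
whenever $\varepsilon(t)$ is below a small constant. The function $\varepsilon$ is continuous and $\varepsilon(0)=0$, so $\varepsilon(1)\le C\kappa$. □

Let $\mathcal G'$ consist of the trees $T\in\mathcal G$ with $|\rho_T-\rho|\le3\kappa$ whose profile $X$ has norm at most $KA$. For such a tree define the entire function
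$$\Lambda_T(t)=\exp\Big(\tfrac12\langle X_t,X_t\rangle-\langle Y,X_t\rangle\Big)\prod_{\iota=1}^NF_{T,t}(\sigma^{(\iota)}).$$
It satisfies $\Lambda_T(0)=1$.

**Claim 2.** With probability tending to one, $\log|\Lambda_T(t)|\le C\sqrt\kappa\,A^2$ for all $T\in\mathcal G'$ and $|t|\le6$.

*Proof of Claim 2.* Fix $T$ and $|t|=7$. Put $\lambda=\kappa^{-1/2}$ and $\xi=\log|1+G+\Psi|-\operatorname{Re}G$. By independence of the sites,
$$\mathbb E|\Lambda_T(t)|^\lambda=\Big(e^{\lambda\operatorname{Re}\mathbb E_0G^2/2}\;\mathbb E_*e^{\lambda\xi}\Big)^N.\tag{4.6}$$
On the event $\mathcal E=\{|G|+|\Psi|\le\sqrt\kappa\}$ we have $\lambda|\xi|\le C$, and Taylor expansion gives
$$e^{\lambda\xi}\le1+\lambda\operatorname{Re}\big(\Psi-\tfrac12G^2\big)+C\lambda\big(|G|^3+|G||\Psi|\big)+C\lambda^2\big(|\Psi|^2+|G|^4\big).\tag{4.7}$$
By Lemma 4.4 and (4.2), the right side has $P_{T^*}$-expectation
$$1-\tfrac\lambda2\operatorname{Re}\mathbb E_0G^2+O(\lambda\kappa^3).$$

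Markov's inequality with twelfth moments gives $P_0(\mathcal E^c)\le C\kappa^6$. Both sides of (4.7) have bounded $L^4(P_0)$ norm. For the left side, this follows from Lemma 4.4 and
$$\|e^{\lambda\xi}\|_4\le\|F_{T,t}\|_{8\lambda}^\lambda\,\|e^{\lambda|G|}\|_8\le C(1+C\lambda\kappa)^\lambda\le C.$$
By Hölder's inequality, $\mathcal E^c$ contributes at most $C\|F^*\|_4P_0(\mathcal E^c)^{1/2}\le C\kappa^3$ to the expectation of either side. Hence (4.6) is at most $\exp(C\lambda N\kappa^3)$.

The function $|\Lambda_T|^\lambda$ is subharmonic, so its maximum on $|t|\le6$ is at most $13$ times its mean on $|t|=7$. Markov's inequality and a union bound over at most $N^{22n}$ trees now give, with probability tending to one,
$$\log|\Lambda_T(t)|\le CN\kappa^3+CnL/\lambda\le C\sqrt\kappa\,A^2.\qquad\square$$

We now prove the lemma. Let $\ell_0(\rho')$ be the log-likelihood of taxa $1,2$ at correlation $\rho'$, minus $N|W|\log2$. For $T\in\mathcal G'$ and $1-\kappa\le t\le1$, the definition of $\Lambda_T$, (4.2) and (4.4) give
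$$\ell(T_t)=\ell_0(\rho_T)+Q(X)+\log|\Lambda_T(t)|+O(\kappa A^2).\tag{4.8}$$
By Claims 1 and 2,
$$\ell(\hat T)\le\ell_0(\rho_{\hat T})+Q(\hat X)+C\sqrt\kappa\,A^2.\tag{4.9}$$

It suffices to prove (4.5) for admissible $X$ with $Q(X)\ge Q(X^*)$. Such an $X$ has norm at most $3A$ by (4.3). By Lemma 4.3(b), some tree with spine correlation $\rho_{\hat T}$ has profile $X_{1-\kappa}$. Let $T$ be its rounding.

Rounding changes every path product by at most $2N^{-9}$, and therefore changes the profile by at most $N^{-7}$ in norm. Since $\|Z\|\le CN^{3/2}$, it changes $Q$ and $\ell_0$ by $o(1)$. In particular $T\in\mathcal G'$.

Apply the minimum modulus theorem to $\Lambda_T$ with $\eta=\kappa/10$. The exceptional discs cannot cover $[1-\kappa,1]$, so some $t$ in this interval satisfies $\log|\Lambda_T(t)|\ge-CL\sqrt\kappa A^2$. By (4.8) and (4.4),
$$\max\ell\ge\ell(T_t)\ge\ell_0(\rho_{\hat T})+Q(X)-CL\sqrt\kappa\,A^2.$$
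By (4.1), $L\sqrt\kappa A^2\le nL^{-66}=o(s^2)$. Comparison with (4.9) proves (4.5). □

### 4.4. Analysis of the least-squares problem

This subsection is deterministic. Assume the conclusions of Lemma 4.5, and let $\hat X=(\hat a,\hat b,\hat x)$ be an admissible vector satisfying (4.5). By (4.3),
$$\|\hat X-X^*\|^2\le CnL,\qquad\|\hat a\|\le3A,\qquad\|\hat a_{U\cup V}\|\le2\alpha L^9\sqrt n.\tag{4.10}$$
Call $i\in W$ *regular* if $|\hat a_i-a_i^*|\le a_i^*/2$. Let
$$I=\{i\in W:\hat\gamma_{i4}\ge\gamma/8\}$$
be the fitted clade of taxon $4$. Let $V_{\rm bad}$ consist of the taxa of $V$ that are irregular or lie outside $I$.

**Lemma 4.7 (Coarse structure).** Taxa $3$ and $4$ are regular, and $3\notin I$. At most $CnL^{-15}$ taxa of $U$ are irregular, and $|V_{\rm bad}|\le CnL^{-17}$.

*Proof.* An irregular taxon $i$ contributes at least $(a_i^*)^2/4$ to $\|\hat X-X^*\|^2$. This gives the assertions about irregular taxa. If $3\in I$, then $\hat x_{34}\ge\gamma A^2/32=D\sqrt nL^{25}/32$ while $x^*_{34}=0$, contradicting (4.10). Finally, a regular $v\in V\setminus I$ has $\hat x_{v4}\le\frac9{32}x^*_{v4}$, so it contributes at least $D^2L^{18}/4$. □

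The estimate (4.10) is too weak to locate $U$. For that we use an exchange argument.

**Lemma 4.8 (The larger clade captures $U$).** We have $|U\setminus I|=o(k)$.

*Proof.* Let $R$ be the set of regular $u\in U'\setminus I$ with $\pi(u)\notin V_{\rm bad}$, and let $O=(U\cup V)\setminus I$. Lemmas 4.5(d) and 4.7 give
$$|O|\le|R|+2k/L,\qquad|O\cap V|\le k/L.\tag{4.11}$$
We will change only the coordinates $b_u$ and $x_{uj}$ with $u\in R$. The function $Q$ is a sum over coordinates. Call the sum over a block of coordinates its *score*.

**Claim 1.** In $\hat X$, these coordinates have total score at most $|R|(\log k+4\log L)+CD^2k$.

*Proof of Claim 1.* The score of any block is at most half the squared norm of $X^*+Z$ on it. By Table 1 and Lemma 4.5(a), the coordinates $b_u,x_{u3},x_{u4}$ therefore contribute at most $CD^2k$.

For $u\in R$ and $j\in I\setminus\{4\}$ we have $\hat\gamma_{u4}<\gamma/8\le\hat\gamma_{j4}$. Condition (P1) forces $\hat\gamma_{uj}=\hat\gamma_{u4}$. This block of $\hat x$ thus has rank one, and its norm is at most
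$$\gamma\,\|\hat a_R\|\,\|\hat a_{U\cup V}\|\le CD\sqrt k\,L^{-16}.$$
By the operator norm bound and Table 1, its score is at most $(C\sqrt n+Ds)\cdot CD\sqrt kL^{-16}\le k$.

The remaining pairs form $M(R,O)$, on which $x^*$ has norm at most $Ds$. Let $B\le C\sqrt{kL}$ be the square root in Lemma 4.5(c). The score of this block is at most
$$\tfrac12(B+Ds)^2+1\le|O|(\log k+4\log L)+Ck.$$
Now apply (4.11). □

Next we graft each $u\in R$ onto the lineage of $\pi(u)$. For $u\in R$ put $\bar u=\pi(u)$ and $\beta_u=\zeta/(\hat a_u\hat a_{\bar u})$. For $j\notin R$ put $\bar j=j$ and $\beta_j=\infty$. Define $X'$ by
$$a'=\hat a,\qquad\varphi'_i=\hat\varphi_{\bar i},\qquad\gamma'_{ij}=\min(\beta_i,\beta_j,\hat\gamma_{\bar i\bar j})\quad(i\ne j).$$
Conditions (P1) and (P2) are inherited from $\hat X$. For (P3), the quantity $\hat a_i^2\gamma'_{ij}$ is at most $\zeta$ if $i\in R$, at most $3\zeta L^9$ if $i=\bar j$, and at most $\hat a_i^2\hat\gamma_{i\bar j}\le\sqrt N$ otherwise. So $X'$ is admissible.

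**Claim 2.** In $X'$, the same coordinates have total score at least $|R|(\log n-2\log L)-CD^2k$.

*Proof of Claim 2.* Each matched pair has $x'_{u\bar u}=\zeta\le Z_{u\bar u}$. Its score is therefore at least $\zeta^2/2=\log n-2\log L$.

Since $\bar u\in I$, we have $b'_u=\hat a_u\hat\varphi_4$. By (4.10), $|\hat\varphi_4|\le C\sqrt{nL}/A$, so $|b'_u|\le1$. These coordinates score at least $-Ck$.

For $u\in R$ and $j\notin\{u,\bar u\}$, regularity gives
$$0\le x'_{uj}\le3L^{-9}\,\hat x_{\bar u\bar j}.$$
Each coordinate of $\hat x$ occurs on the right for at most three pairs $\{u,j\}$. The block with $j=4$ has norm at most
$$3L^{-9}\big(DL^9\sqrt k+C\sqrt{nL}\big)\le CD\sqrt k,$$
so by Lemma 4.5(a) its score is at least $-CD^2k$.

The block with $j\ne4$ has norm at most $CL^{-9}\sqrt{nL}$, by Table 1 and (4.10). Its index set is $M(R,W\setminus\{4\})$ with a matching deleted. By Lemma 4.5(b) and $x^*\ge0$, its score is at least $-CnL^{-8}\ge-Ck$. □

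Since $\log(n/k)\ge7\log L-1$, the two claims and (4.5) give
$$3s^2\ge Q(X')-Q(\hat X)\ge|R|(\log L-1)-CD^2k.$$
Hence $|R|\le CD^2k/\log L=o(k)$, and (4.11) completes the proof. □

**Lemma 4.9 (The long branches are joined).** We have $\hat\gamma_{34}>0$.

*Proof.* Suppose $\hat\gamma_{34}=0$. Then $S=\{i:\hat\gamma_{i3}>0\}$ and $S'=\{j:\hat\gamma_{j4}>0\}$ are disjoint, and $\hat x$ vanishes between them. Put $g=\sqrt D\,s/A^2$, which is less than $\gamma/8$.

We merge the stems of these two clades up to level $g$. Keep $\hat a$, set $\varphi'=0$ on $S\cup S'$, and set
$$\gamma'_{ij}=\min(\hat\gamma_{i3},\hat\gamma_{j4},g)\qquad(i\in S,\ j\in S').$$
Leave everything else unchanged. At each level $0<y\le g$, this merges the two classes
$$S_y=\{i:\hat\gamma_{i3}\ge y\},\qquad S'_y=\{j:\hat\gamma_{j4}\ge y\}.$$
Thus (P1) and (P2) hold. Condition (P3) holds because $9A^2g\le\sqrt N$. So the resulting vector $X'$ is admissible. Note that $I\subseteq S'_y\subseteq S'$ for $0<y\le g$.

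We first bound sums of noise over these sets. Let $J\subseteq U\cup V$ satisfy $J\cap V\subseteq V_{\rm bad}$ or $V\setminus J\subseteq V_{\rm bad}$. For any vector $z$ in Lemma 4.5(a),
$$\begin{aligned}\Big|\sum_{j\in J}\hat a_jz_j\Big|&\le\|\hat a-a^*\|\,\|z\|+\alpha\sqrt k\,\|z_U\|+\alpha L^9\Big(\Big|\sum_{v\in V}z_v\Big|+|V_{\rm bad}|\max_j|z_j|\Big)\\&\le C\alpha k=CAs.\end{aligned}\tag{4.12}$$
This applies to each of $S,S',S_y,S'_y$ after taxa $3$ and $4$ are removed.

*The cost of changing the slopes.* The slope $\hat\varphi$ is constant on $S$. Maximizing over its value shows that the old score of the coordinates $b_i$, $i\in S$, is at most
$$\frac{\big(\sum_{i\in S}\hat a_i(b_i^*+Z^b_i)\big)^2}{2\|\hat a_S\|^2}\le Cs^2.$$
Here we used $\|\hat a_S\|\ge A/2$, $\|b^*\|\le Cs$, $|Z_3^b|\le C\sqrt L\le Cs$ and (4.12). The same holds for $S'$. The new scores are zero, so the cost is at most $Cs^2$.

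*The gain from merging.* The new entries form the block
$$d=\int_0^g\hat a_{S_y}\otimes\hat a_{S'_y}\,dy,\qquad\|d\|\le9gA^2.$$
By Lemmas 4.7 and 4.8, each $S'_y$ contains at least $k/2$ regular taxa of $U$. Since $3\in S_y$, $x^*_{u3}=D$ and $x^*\ge0$,
$$\sum_{i\in S_y,\,j\in S'_y}\hat a_i\hat a_jx^*_{ij}\ge\frac A2\cdot\frac k2\cdot\frac\alpha2\cdot D=\frac{DA^2s}8.$$
In the corresponding sum with $Z_{ij}$, the term $(3,4)$ is at most $CA^2\sqrt L$ in absolute value. The terms containing exactly one of $3,4$ total at most $CA^2s$ in absolute value, by (4.12). By the operator norm bound, the remaining terms total at most
$$C\sqrt n\,\|\hat a_{U\cup V}\|^2\le CA^2\sqrt n\,L^{-32}\le CA^2s$$
in absolute value. Integrating over $y$, we obtain
$$\begin{aligned}Q(X')-Q(\hat X)&\ge gA^2s\Big(\frac D8-C\Big)-Cg^2A^4-Cs^2\\&\ge s^2\Big(\frac{D^{3/2}}8-CD\Big).\end{aligned}$$
Since $D\to\infty$, this contradicts (4.5). □

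### 4.5. Final analysis

*Proof of Theorem 2.2.* Let $\ell(T)\ge\max\ell-n/L^{64}$, and let $\hat T$ be the rounding of $T$. It has the same topology, and $\ell(\hat T)\ge\max\ell-2s^2$ by (4.1). With probability tending to one, Lemmas 4.5 and 4.6 apply to all such trees simultaneously.

By Lemma 4.9, $\hat x_{34}>0$. Hence the paths from $3$ and $4$ to the spine share an edge, and this edge separates $\{3,4\}$ from $\{1,2\}$. This proves (i).

The set $I$ consists of the leaves beyond one edge of the path from the spine to $4$. Lemmas 4.7 and 4.8 therefore prove (ii).

It remains to bound $h$. In $T^*$ we have $\theta(1,3)=\theta(2,4)=\mu$ and $\theta(1,4)=\theta(2,3)=\mu e^{-2f}$, where $\mu=\kappa\sqrt\rho\,e^f$. In any four-leaf tree with topology $12|34$ or $14|23$,
$$\theta(1,3)\,\theta(2,4)\le\theta(1,4)\,\theta(2,3).$$
So one of these four correlations differs from its true value by at least $\mu(1-e^{-2f})/2$. A difference of correlations is at most $2d_{TV}\le2H$. Thus $h\ge c\kappa f$, which gives $Nh^2\ge cn/L^{64}$.

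For $N_0$ as in (iii), we have $N_0h^2\ge cL^2>240\log N_0$. Proposition 2.4, applied with four taxa and $N_0$ sites, proves (iii). □

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 1.1

Put $\delta=N^{-10}$. There are at most $(2n)^n$ topologies, each with fewer than $2n$ edges, so $|\mathcal G|\le N^{22n}$.

Round each $\theta_e$ to $\theta_e'=\max(\delta,\delta\lfloor\theta_e/\delta\rfloor)$. Then $1\pm\theta_e'\ge(1-\delta)(1\pm\theta_e)$. Summing over internal states gives $P_{T'}\ge(1-\delta)^{2n}P_T$ pointwise. This proves (a), and it also gives $H^2(P_T,P_{T'})\le4n\delta$.

For a fixed $T'\in\mathcal G$, Markov's inequality applied to the square root of the likelihood ratio gives
$$\mathbb P\big(\ell(T')\ge\ell(T^*)-n-1\big)\le\exp\Big(\frac{n+1}2-\frac N2H^2(P_{T'},P_{T^*})\Big).$$
The sum over all $T'\in\mathcal G$ with $NH^2(P_{T'},P_{T^*})\ge50\,n\log N$ is at most $N^{-n}$. Rounding and the triangle inequality now prove (b). □

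### A.2. Proof of Lemma 4.5

*A tail bound.* Let $w$ be a fixed unit vector and put $g=\langle w,\Phi\rangle$. Then $\|g\|_2=1$, and Bonami's inequality gives $\|g\|_m\le Cm$. By (4.2) and Cauchy–Schwarz, $\mathbb E_*g^2\le1+C\kappa$ and $\mathbb E_*|g|^m\le(Cm)^m$. Since $A\le\kappa\sqrt N$, Bernstein's inequality yields
$$\mathbb P\big(|\langle Z,w\rangle|\ge(1+C\kappa)\sqrt{2y}\big)\le2e^{-y}\qquad(0<y\le A^2).\tag{A.1}$$

*Part (a).* Apply (A.1) to the individual coordinates and to the normalized sums over $V$, with $y=CL$. For the Euclidean and operator norms, take a union bound over a $1/4$-net of the unit sphere. In dimension $m$ such a net needs at most $9^m$ points; see [9, Chapter 4].

*Nets for tree correlations.* Let $O\subseteq W$ have size $m\ge2$, and let $0<\eta\le1/4$. There is a deterministic set $\mathcal N(O,\eta)$ of size at most $(2m)^m(11L/\eta)^{2m}$ with the following property. For each admissible $X$, some $x'\in\mathcal N(O,\eta)$ satisfies
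$$|x_{ij}-x'_{ij}|\le3\eta\,x_{ij}+N^{-9}\qquad(i,j\in O,\ i\neq j).\tag{A.2}$$

To see this, take the tree of Lemma 4.3(c) and raise every parameter below $N^{-10}$ to $N^{-10}$. Root the tree at a leaf and give each edge the length $-\log\theta_e$. Now round the *depth* of every vertex down to a multiple of $\eta$. Each edge length then takes one of at most $11L/\eta$ values, while each leaf-to-leaf distance changes by at most $2\eta$. On a path containing a raised edge, both $x_{ij}$ and $x'_{ij}$ are at most $N^{-9}$. This proves (A.2).

We call $\mathcal N(O,N^{-10})$ the *fine net*. Since $x_{ij}\le\sqrt N$, it approximates $x$ on $O$ to within $2N^{-8}$ in norm. As $\|Z\|\le CN^{3/2}$, this error is absorbed by the additive constants in (b) and (c).

*Part (b).* The fine net for $W$ has at most $e^{CnL}$ elements, and there are at most $e^{CnL}$ sets $M$. Apply (A.1) with $y=CnL$ and take a union bound.

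*Part (c).* There are at most $e^{Ck}$ permitted pairs $(R,O)$, and $|O|\le2k$. Let $x'\in\mathcal N(O,1/L)$ and $x''\in\mathcal N(O,N^{-10})$ approximate $x$. Put
$$y_O=|O|(\log k+4\log L)+Ck.$$
By (A.1) and the sizes of the nets, with probability tending to one the following hold for all these choices:
$$\langle Z,x'_M\rangle\le(1+C\kappa)\sqrt{2y_O}\,\|x'_M\|,\qquad\langle Z,x''_M-x'_M\rangle\le C\sqrt{kL}\,\|x''_M-x'_M\|.$$
Together with (A.2), they give
$$\langle Z,x_M\rangle\le\Big((1+C/L)\sqrt{2y_O}+C\sqrt{k/L}\Big)\|x_M\|+1.$$
Since $y_O\le CkL$, the square of the coefficient is at most $2y_O+Ck$.

*Part (d).* Call $v\in V$ a *partner* of $u\in U$ if $Z_{uv}\ge\zeta$. Fix $u$, and condition on the sequences at $u$ and at the internal vertex $c_4$. The variables $Z_{uv}$, $v\in V$, are then independent.

Let $\theta\le N^{-1/4}$ be the common pendant parameter of the taxa in $V$. Each $Z_{uv}$ is, conditionally, a shifted and normalized sum of $N$ independent signs, with variance $1-\theta^2$ and mean
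$$\theta N^{-1/2}\sum_\iota\big(\sigma_u^{(\iota)}\sigma_{c_4}^{(\iota)}-\mathbb E\,\sigma_u\sigma_{c_4}\big).$$
By Chebyshev's inequality, this mean is at least $-1/L$ except with probability at most $L^2N^{-1/2}$. When it is at least $-1/L$, the moderate deviation bound shows that each $v$ is a partner with conditional probability at least
$$c\,e^{-\zeta^2/2}/\zeta\ge cL^{3/2}/n.$$
Hence $u$ has no partner with probability at most $L^2N^{-1/2}+\exp(-cL^{3/2})$.

For distinct $u,u'\in U$, apply (A.1) to $(Z_{uv}+Z_{u'v})/\sqrt2$. Since $\kappa\zeta^2\to0$, a given $v$ is a partner of both with probability at most $Ce^{-\zeta^2}=CL^4/n^2$. So $u$ shares a partner with another taxon of $U$ with probability at most $Ckn\cdot L^4/n^2\le CL^{-3}$.

By Markov's inequality, with probability tending to one, all but $k/L$ taxa of $U$ have a partner and share none. Let $U'$ be the set of these taxa, and let $\pi(u)$ be any partner of $u$. □
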